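\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Hierarchical random codes are the best Gaussian quantizers
with a given information curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a hierarchical random code ensemble, the distortion increases when the phase
transition splits into several steps. We prove a sharp form of this statement
for arbitrary codes, for the Gaussian source with squared error. The mutual
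information of a code across the Gaussian channel, as a function of the noise
level, defines a distribution of transition points. At every block length, the
distortion exceeds Shannon's bound by at least the variance of this
distribution, suitably normalized. Here the codewords have the same
probabilities in compression and in transmission. The bound is asymptotically an
equality for every sequence of codes with finitely many transitions, and
hierarchical superposition codes approach it for every information curve. The
same method shows that the generalized random energy model is extremal among
Gaussian energy models with a given information curve. In particular, it gives
an information form of the majorizing measure upper bound with the optimal
constant. In channel coding, we show that the error exponent of codes with
finitely many transitions is at most the sphere-packing exponent of the last
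step.
\end{abstract}

\section{Introduction}

The performance limits of lossy data compression and channel coding are attained
by random codes~\cite{Shannon,Gallager}. In statistical mechanics a random code
corresponds to the random energy model (REM)~\cite{Derrida,Sourlas}, which has a
single freezing transition. If the codewords are correlated along a tree, the
corresponding model is the generalized random energy model
(GREM)~\cite{DG,CCP}, whose levels can freeze at different temperatures.

Merhav~\cite{Merhav} used this correspondence to study hierarchical code
ensembles. Obuchi, Takahashi and Takeda~\cite{OTT} computed the generating
function of these ensembles for positive replica number. They traced the loss of
performance to replica symmetry breaking (RSB) of more than one step, and
predicted that the same mechanism degrades hierarchical codes in general. In
their solution, one set of critical temperatures governs both compression and
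decoding.

This raises a question about all codes, with or without a tree. Does the
splitting of the transition always cost distortion, and how much? An arbitrary
code has no replica solution whose steps could be counted. It does have a
Bayesian decoder, and in the GREM the transitions of this decoder occur at noise
levels equal to the freezing temperatures. We therefore read the transitions of
a code $X\in\mR^N$ from its \emph{information curve}
$I(\sigma)=I(X;X+\sigma Z)$, where $Z$ is standard Gaussian noise.

We answer the question for the Gaussian source with squared error. The
information curve defines a random variable $B$, which plays the role of the
inverse freezing temperature. Every quantizer whose output $X$ has entropy $NR$
and power $P$ satisfies
\begin{equation}\label{eq:intro}
 D\ \ge\ e^{-2R}+P\Var B
\end{equation}
at every block length (theorem~\ref{thm:main}). The first term is Shannon's
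bound. The second is the cost of spreading the transition.

This cost is exact. A sequence of codes with finitely many transitions must
contain a hierarchy of clusters, and it attains equality in \eqref{eq:intro}
asymptotically (theorem~\ref{thm:exact}). This refers to the best scale and the
best encoder that uses each codeword with its prescribed probability.
Hierarchical random codes of superposition type approximate every information
curve. Hence, among codes with a given curve, they are asymptotically the best
quantizers (corollary~\ref{cor:sharp}).

The method also bounds the generating function of an arbitrary Gaussian energy
model, at all temperatures and all replica numbers in $[0,1]$
(theorem~\ref{thm:replica}). For the GREM, the bound reproduces every phase of
the replica solution in this range. At zero temperature it says that, for any
finite set $\cC\subset\mR^N$ and a standard Gaussian vector $G$,
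\begin{equation}\label{eq:mm}
 \E\max_{x\in\cC}\ip{x}{G}\ \le\ \max_X\int_0^\infty I(X;X+\sigma Z)\,d\sigma ,
\end{equation}
where $X$ ranges over random elements of $\cC$. The constant $1$ cannot be
improved, and the right side is never more than twice the left.

Several earlier results are close to ours. The decoding transitions of
hierarchical ensembles were computed by Merhav, Guo and Shamai~\cite{MGS}. Bustin
and Shamai~\cite{BS} showed that superposition codes are extremal for a
different quantity, the estimation error. A qualitative duality between optimal
source codes and optimal channel codes is known~\cite{GV}, and transport
inequalities have been used to compare output entropies of codes~\cite{PW}.
Up to universal constants, \eqref{eq:mm} and its reverse are the majorizing
measure theorem of Fernique and Talagrand~\cite{Talagrand87}, in the
information-theoretic forms of Liu~\cite{Liu} and Zadik~\cite{Zadik}. An estimate
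with such constants cannot detect a loss relative to Shannon's bound. Our
analytic tool, lemma~\ref{lem:heat}, is the known dimensional evolution
variational inequality for the heat flow~\cite{EKS}. To our knowledge, its
consequences \eqref{eq:intro} and \eqref{eq:mm}, and the equality for all codes
with finitely many transitions, are new.

The ensembles of~\cite{Merhav,OTT} are binary. All our results concern the
Gaussian case, and we do not prove their binary analogues.

Section~\ref{sec:model} defines the transitions of a code and bounds the
generating function. Section~\ref{sec:lossy} treats lossy data compression, and
section~\ref{sec:channel} treats channel coding. Section~\ref{sec:conclusion}
concludes. Two auxiliary statements are proved in the appendices.

\section{The transitions of a code}
\label{sec:model}

Logarithms are natural. We write $H$ for entropy, $h$ for differential entropy
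and $D_{\rm KL}$ for relative entropy. The quadratic Wasserstein distance is
denoted by $W_2$.

\subsection{Information representation}

A \emph{code} is a non-constant random vector $X\in\mR^N$ with finitely many
values. It may be uniform on a codebook, or it may be the output of a quantizer.
Its rate and power are
\[
 R=\frac1N H(X),\qquad P=\frac1N\E|X-\E X|^2 .
\]
Let $Y_\sigma=X+\sigma Z$, with $Z$ standard Gaussian and independent of $X$. Put
\[
 I(\sigma)=I(X;Y_\sigma),\qquad i(\sigma)=\frac{I(\sigma)}N,\qquad
 m(\sigma)=\frac1N\E\bigl|X-\E[X|Y_\sigma]\bigr|^2 .
\]
As functions of the signal-to-noise ratio $t=\sigma^{-2}$, these
satisfy~\cite{GSV,PP}
\begin{equation}\label{eq:immse}
 \frac{di}{dt}=\frac m2,\qquad
 \frac{dm}{dt}=-\frac1N\E\tr\bigl[\Cov(X|Y_\sigma)^2\bigr]\le -m^2 .
\end{equation}
The last step is Jensen's inequality. The same relations hold after
conditioning on side information $U$, if $(X,U)$ is independent of $Z$.

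Define $v$ and $b$ by
\begin{equation}\label{eq:vb}
 \frac1{v(\sigma)}=\frac1{m(\sigma)}-\frac1{\sigma^2},\qquad
 b(\sigma)=\frac{e^{-i(\sigma)}}{\sigma}.
\end{equation}
Thus $v(\sigma)$ is the power of a Gaussian signal with the same estimation error
as $X$. It measures the part of the code that the decoder has not yet resolved.

By \eqref{eq:immse}, $1/m-t$ is nondecreasing in $t$ and equals $1/P$ at $t=0$.
Hence $v$ is nondecreasing in $\sigma$, with $v(\infty)=P$. This is a form of
Costa's concavity of entropy power~\cite{Costa}. Since $X$ has finitely many
values, $m$ decays exponentially in $t$. So $v(\sigma)=o(\sigma^2)$ and
$i(\sigma)\to R$ as $\sigma\to0$.

The probability measure $dv/P$ on $(0,\infty)$ is the \emph{distribution of
transitions} of the code. We let $B$ be the value of $b$ at a point drawn from
this distribution. Its first two moments are as follows.

\begin{lemma}\label{lem:sum}
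For every code,
\begin{equation}\label{eq:sum}
 P\,\E B^2=1-e^{-2R},\qquad
 P\,\E B=\int_0^\infty\bigl(1-e^{-i(\sigma)}\bigr)\,d\sigma .
\end{equation}
\end{lemma}

\begin{proof}
Put $Q=v+\sigma^2$. By \eqref{eq:immse} we have $di/d\sigma=-v/(\sigma Q)$, so
\begin{equation}\label{eq:db}
 \frac{d\ln b}{d\sigma}=-\frac\sigma Q,\qquad
 d(b^2Q)=b^2\,dv,\qquad d(bQ)=b\,dv+e^{-i}\,d\sigma .
\end{equation}
As $\sigma\to0$, we have $b^2Q\to e^{-2R}$ and $bQ\to0$. As $\sigma\to\infty$, the
bound $i\le P/(2\sigma^2)$ gives $b^2Q\to1$ and $bQ-\sigma\to0$. Integrating
\eqref{eq:db} proves both identities.
\end{proof}

\subsection{Hierarchical representation}

Fix powers $P_1,\dots,P_K>0$ and noise levels $\sigma_1>\dots>\sigma_K>0$. Set
$\sigma_0=\infty$, $\sigma_{K+1}=0$ and $p_\nu=\sum_{j>\nu}P_j$, and define
\begin{equation}\label{eq:Rnu}
 R_\nu=\frac12\ln\frac{p_{\nu-1}+\sigma_\nu^2}{p_\nu+\sigma_\nu^2},\qquad
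 b_\nu=\frac{e^{-(R_1+\dots+R_{\nu-1})}}{\sqrt{p_{\nu-1}+\sigma_\nu^2}} .
\end{equation}
A sequence of codes with $N\to\infty$ \emph{has $K$ steps}, with these
parameters, if $P\to p_0$, $R\to\sum_\nu R_\nu$ and
\[
 v(\sigma)\to p_\nu\qquad\text{for }\sigma_{\nu+1}<\sigma<\sigma_\nu,\quad 0\le\nu\le K .
\]
This is the meaning of ``finitely many transitions''. Integrating
\eqref{eq:immse} gives
\begin{equation}\label{eq:curve}
 i(\sigma)\to R_1+\dots+R_\nu+\frac12\ln\Bigl(1+\frac{p_\nu}{\sigma^2}\Bigr)
 \qquad\text{for }\sigma_{\nu+1}\le\sigma\le\sigma_\nu .
\end{equation}
Conversely, \eqref{eq:curve} implies the convergence of $v$, because $i$ is
concave in $t$. In the limit, $B$ takes the value $b_\nu$ with probability
$P_\nu/p_0$. At low rates $b_\nu\approx\sqrt{2R_\nu/P_\nu}$, which is the
inverse freezing temperature of a level of the GREM.

The basic example is the \emph{hierarchical random code} of superposition
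type~\cite{Cover}. Take a tree of depth $K$ in which each node of level $\nu-1$
has $\lceil e^{NR_\nu}\rceil$ children. Give each edge of level $\nu$ an
independent centred Gaussian vector of covariance $P_\nu\mathrm{Id}$. A codeword
is the sum of the vectors on a path from the root to a leaf, and the leaf is
chosen uniformly. The following fact is essentially known~\cite{MGS,BS}. A proof
is given in appendix~\ref{app:ensemble}.

\begin{proposition}\label{prop:ensemble}
For all parameters as above, there is a sequence of realizations of the
hierarchical random code that has $K$ steps with those parameters.
\end{proposition}

The definition of $K$ steps does not mention a tree. Nevertheless, every such
sequence has cluster centres at $K$ levels, and the part of the code around a
centre looks Gaussian until the next transition. To state this, let $\cU$ be a
random variable and put
\[
 d_{\cU}(A,A')^2=\E\,W_2^2\bigl(\mathrm{Law}(A|\cU),\mathrm{Law}(A'|\cU)\bigr).
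\]
This quantity satisfies the triangle inequality. It does not increase when $\cU$
is replaced by a function of $\cU$.

\begin{proposition}\label{prop:centres}
Let a sequence of codes with $\E X=0$ have $K$ steps. There are random vectors
$U_0=0,U_1,\dots,U_{K-1},U_K=X$, jointly independent of $Z$, such that the
following hold with $\cU_\nu=(U_0,\dots,U_\nu)$, for $0\le\nu\le K$ and every
fixed positive $\sigma\ge\sigma_{\nu+1}$:
\begin{itemize}
\item[\rm(i)] $\E\ip{X}{U_\nu}=N(p_0-p_\nu)+o(N)$ and $\E|X-U_\nu|^2=Np_\nu+o(N)$;
\item[\rm(ii)] $I(X;Y_\sigma|\,\cU_\nu)=\frac N2\ln(1+p_\nu/\sigma^2)+o(N)$;
\item[\rm(iii)] $d_{\cU_\nu}\bigl(Y_\sigma,\;U_\nu+\sqrt{p_\nu+\sigma^2}\,Z\bigr)=o(\sqrt N)$.
\end{itemize}
\end{proposition}

The centres are constructed from the Bayesian decoder in
appendix~\ref{app:centres}.

\subsection{Generating function}

The link between decoding and compression comes from following one quantity as
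noise is added to the code. Let $G$ be a random vector in $\mR^N$ with a density,
finite second moment and finite differential entropy. Define
\[
 \Omega(\sigma)=\max\E\ip{Y_\sigma}{G},
\]
where the maximum is over all couplings of the two laws.

\begin{lemma}\label{lem:heat}
Let $X$ have finitely many values, possibly only one, and put
$\Delta=h(G)-h(Z)$. For $0\le\sigma'\le\sigma''$,
\begin{equation}\label{eq:heat}
 \Omega(\sigma'')-\Omega(\sigma')\ \ge\
 N\int_{\sigma'}^{\sigma''}\exp\Bigl(\frac{\Delta-I(\sigma)}N\Bigr)\,d\sigma .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\sigma>0$, and let $f_\sigma$ and $f_G$ be the densities of $Y_\sigma$ and
$G$. We use two theorems of Brenier and McCann~\cite{Villani}. First, the optimal
coupling is $G=\nabla\varphi(Y_\sigma)$ for a convex function $\varphi$. This
function is finite everywhere because $f_\sigma>0$. Second, its Hessian in the
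sense of Alexandrov satisfies
$f_\sigma=f_G(\nabla\varphi)\det\nabla^2\varphi$ almost everywhere. Taking
logarithms and expectations gives
\[
 \E\ln\det\nabla^2\varphi(Y_\sigma)=h(G)-h(Y_\sigma)=\Delta-I(\sigma)-N\ln\sigma .
\]
The inequality of arithmetic and geometric means and Jensen's inequality then
yield
\begin{equation}\label{eq:trace}
 \sigma\,\E\tr\nabla^2\varphi(Y_\sigma)\ge N e^{(\Delta-I(\sigma))/N}.
\end{equation}

Let $\varphi^*$ be the convex conjugate of $\varphi$. Under the optimal coupling,
$\varphi(Y_\sigma)+\varphi^*(G)=\ip{Y_\sigma}{G}$. Both terms are integrable,
since convex functions have affine minorants. For $\tau<\sigma$, Young's
inequality gives $\Omega(\tau)\le\E\varphi(Y_\tau)+\E\varphi^*(G)$. Hence, with
$\epsilon^2=\sigma^2-\tau^2$,
\begin{align*}
 \Omega(\sigma)-\Omega(\tau)&\ge\E\varphi(Y_\sigma)-\E\varphi(Y_\tau)\\
 &=\frac12\int f_\tau(y)\,
 \E\bigl[\varphi(y+\epsilon Z)+\varphi(y-\epsilon Z)-2\varphi(y)\bigr]\,dy .
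\end{align*}
The integrand is nonnegative. Divide by $\sigma-\tau$ and let $\tau\uparrow\sigma$.
By Fatou's lemma, the lower limit is at least the left side of \eqref{eq:trace}.
Finally, $\Omega$ is Lipschitz on $[0,\infty)$ by the Cauchy--Schwarz inequality,
so this bound on its derivative can be integrated.
\end{proof}

Now let $\cC\subset\mR^N$ be any finite set, let $G$ be standard Gaussian, and
consider the partition function
\[
 \Xi(G)=\sum_{x\in\cC}e^{\beta\ip xG}.
\]
Every finite system with centred jointly Gaussian energies has this form. We call
$\cC$ \emph{transitive} if a group of orthogonal maps acts transitively on it. A
binary linear code with symbols $\pm1$ is an example.

\begin{theorem}\label{thm:replica}
Let $\beta>0$, $0<n\le1$ and $s=\beta n$. Then
\begin{align}
 \ln\E\,\Xi^n&\le\max_X\Bigl\{nH(X)+\frac{s^2}2\E|X|^2
 +s\int_{1/\beta}^{1/s}I(\sigma)\,d\sigma\Bigr\},\label{eq:replica}\\
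 \E\ln\Xi&\le\max_X\Bigl\{H(X)+\beta\int_{1/\beta}^{\infty}I(\sigma)\,d\sigma\Bigr\},
 \label{eq:quenched}
\end{align}
where $X$ ranges over random elements of $\cC$. If $\cC$ is transitive, both
bounds hold with $X$ uniform.
\end{theorem}

\begin{proof}
Let $G'$ have density $\Xi^n/\E\,\Xi^n$ with respect to the law of $G$. Given
$G'$, draw $X$ from the Gibbs measure $e^{\beta\ip x{G'}}/\Xi(G')$. If $\cC$ is
transitive, this $X$ is uniform. Put $\Delta=h(G')-h(Z)$ and
\[
 \kappa=D_{\rm KL}(G'\|G)=\tfrac12\bigl(\E|G'|^2-N\bigr)-\Delta .
\]
By the definitions of $G'$ and $X$,
\begin{equation}\label{eq:gibbs}
 \ln\E\,\Xi^n=s\,\E\ip X{G'}+nH(X)-nI(X;G')-\kappa .
\end{equation}

Define $\Omega$ with the target $G'$. We use lemma~\ref{lem:heat} twice, together
with $Ne^{u/N}\ge N+u$. First apply it to the constant code $0$, between
$\sigma=0$ and $\sigma=1$, with the law of $G'$ given $X=x$ as the target. Doing
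so for each $x$ gives a standard Gaussian $Z$, independent of $X$, with
$\E\ip Z{G'}\ge N+\Delta-I(X;G')$. Therefore
\[
 \Omega(1/\beta)\ge\E\ip X{G'}+\beta^{-1}\bigl(N+\Delta-I(X;G')\bigr).
\]
Next apply it to $X$ itself:
\[
 \Omega(1/s)-\Omega(1/\beta)\ge\int_{1/\beta}^{1/s}\bigl(N+\Delta-I(\sigma)\bigr)\,d\sigma .
\]
Lastly, the inequality $\ip yg\le s|y|^2/2+|g|^2/(2s)$ gives
\[
 \Omega(1/s)\le\frac s2\E|X|^2+\frac{N+\Delta+\kappa}s .
\]
When these three bounds are combined, the terms $N+\Delta$ cancel. What remains is
\begin{equation}\label{eq:three}
 \E\ip X{G'}-\frac{I(X;G')}\beta-\frac\kappa s\le
 \frac s2\E|X|^2+\int_{1/\beta}^{1/s}I(\sigma)\,d\sigma .
\end{equation}
With \eqref{eq:gibbs}, this proves \eqref{eq:replica}.

The derivation of \eqref{eq:three} also applies to $G'=G$, with $\kappa=0$ and
any $s\le\beta$. In that case $\E\ln\Xi=\beta\,\E\ip XG+H(X)-I(X;G)$. Letting
$s\to0$ proves \eqref{eq:quenched}.
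\end{proof}

Let us evaluate the bound for the GREM of size $L$. Each node of level $\nu-1$
has $e^{Lr_\nu}$ children, and the edges of level $\nu$ carry mutually orthogonal
vectors of squared length $La_\nu$, orthogonal also to those of other levels.
Suppose that $\beta_\nu=\sqrt{2r_\nu/a_\nu}$ increases with $\nu$. Revealing the
first $\nu$ edges of the path, and optimizing over $\nu$, shows that
\[
 I(\sigma)\le L\sum_\nu\min\bigl\{r_\nu,\ a_\nu/(2\sigma^2)\bigr\}.
\]
With this curve, level $\nu$ contributes to the right side of \eqref{eq:replica}
the amount $L$ times
\[
 \begin{cases}
 n\,(r_\nu+a_\nu\beta^2/2)&\text{for }\beta\le\beta_\nu,\\
 a_\nu\beta_\nu s&\text{for }s\le\beta_\nu\le\beta,\\
 r_\nu+a_\nu s^2/2&\text{for }\beta_\nu\le s.
 \end{cases}
\]
These are the Gaussian forms of the solutions called RS1, 1RSB and RS2
in~\cite{OTT}. For two levels, the six phases found there correspond to the six
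ways of placing $\beta_1<\beta_2$ relative to the interval $[s,\beta]$. In the
quenched limit we recover the rigorously known free energy~\cite{CCP}. Thus the
GREM attains \eqref{eq:quenched} asymptotically at every temperature.

Dividing \eqref{eq:quenched} by $\beta$ and letting $\beta\to\infty$ proves
\eqref{eq:mm}. For $M$ orthonormal vectors, $I\le\min\{\ln M,1/(2\sigma^2)\}$, so
the right side of \eqref{eq:mm} is at most $\sqrt{2\ln M}$. The left side is
asymptotic to this value, and the constant $1$ is therefore optimal.

\section{Lossy data compression}
\label{sec:lossy}

\subsection{Distortion}

From now on the source $G$ is standard Gaussian in $\mR^N$. A quantizer with
finitely many outputs maps $G$, possibly at random, to a reproduction $X$. This
$X$ is a code in our sense. For any code, define
\begin{equation}\label{eq:D}
 w(X)=\frac1N\max\E\ip XG,\qquad D(X)=1-\frac{w(X)^2}P ,
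\end{equation}
where the maximum is over couplings. Expanding the square shows that $D(X)$ is
the minimum of $\E|G-c(X-\E X)|^2/N$ over couplings and scalars $c$. By Brenier's
theorem, the optimal coupling is a deterministic encoder.

So $D(X)$ is the least distortion of the centred and rescaled codebook, when each
codeword is used with its prescribed probability. Every quantizer with output $X$
has distortion at least $D(X)$. For a transitive codebook, the nearest-neighbour
rule uses all codewords equally often. In that case, with $X$ uniform, $D(X)$ is
the ordinary distortion at the best scale.

\subsection{Result}

\subsubsection{Arbitrary codes}

\begin{theorem}\label{thm:main}
For every block length and every code,
\begin{equation}\label{eq:main}
 w(X)\le\int_0^\infty\bigl(1-e^{-i(\sigma)}\bigr)\,d\sigma,
 \qquad\text{equivalently}\qquad
 D(X)\ge e^{-2R}+P\Var B .
\end{equation}
\end{theorem}

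\begin{proof}
We may assume $\E X=0$. Then $\Omega(0)=Nw(X)$, and the Cauchy--Schwarz
inequality gives $\Omega(\sigma)\le N\sqrt{P+\sigma^2}$. By lemma~\ref{lem:heat}
with $\Delta=0$,
\[
 w(X)\le\sqrt{P+\sigma^2}-\int_0^\sigma e^{-i(\tau)}\,d\tau .
\]
Letting $\sigma\to\infty$ proves the first inequality. By lemma~\ref{lem:sum}, it
reads $w(X)\le P\,\E B$. Since $w(X)\ge0$, this is equivalent to
\[
 D(X)\ge1-P(\E B)^2=1-P\,\E B^2+P\Var B=e^{-2R}+P\Var B .\qedhere
\]
\end{proof}

\subsubsection{Codes with $K$ steps}

For codes with finitely many transitions, the information curve determines the
limiting distortion.

\begin{theorem}\label{thm:exact}
Every sequence of codes with $K$ steps satisfies
\begin{equation}\label{eq:exact}
 D(X)\ \to\ e^{-2(R_1+\dots+R_K)}+\sum_{\nu=1}^KP_\nu\,(b_\nu-\bar b)^2,
 \qquad \bar b=\frac1{p_0}\sum_{\nu=1}^KP_\nu b_\nu .
\end{equation}
\end{theorem}

\begin{proof}
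By \eqref{eq:Rnu}, the sum $\sum_\nu P_\nu b_\nu^2$ telescopes to
$1-e^{-2(R_1+\dots+R_K)}$. It therefore suffices to show that
$w(X)\to\sum_\nu P_\nu b_\nu$. We may assume $\E X=0$.

For the upper bound, note that $1-e^{-i}\le\min\{1,P/(2\sigma^2)\}$. By dominated
convergence, the integral in \eqref{eq:main} tends to the same integral for the
limit curve \eqref{eq:curve}. The identities \eqref{eq:db} hold for that curve,
with $dv$ a sum of point masses. So the limit equals $\sum_\nu P_\nu b_\nu$.

For the lower bound, we assemble the source from the cluster centres of
proposition~\ref{prop:centres}, starting at the deepest level. We construct
standard Gaussian vectors $G_K,\dots,G_0$ such that $G_\nu$ is independent of
$\cU_\nu$. Take $G_K$ independent of $\cU_K$, so that $\E\ip X{G_K}=0$.

Suppose that $G_\nu$ has been constructed, and put
\[
 A=U_\nu+\sqrt{p_\nu+\sigma_\nu^2}\;G_\nu .
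\]
Property (iii) at level $\nu$ gives
$d_{\cU_{\nu-1}}(A,Y_{\sigma_\nu})\le d_{\cU_\nu}(A,Y_{\sigma_\nu})=o(\sqrt N)$.
At the same noise level $\sigma_\nu$, property (iii) also holds at level
$\nu-1$. The triangle inequality gives
\[
 d_{\cU_{\nu-1}}\Bigl(A,\;U_{\nu-1}+\sqrt{p_{\nu-1}+\sigma_\nu^2}\;Z\Bigr)=o(\sqrt N).
\]
Realize the optimal conditional coupling on an extension of the probability
space. This gives a standard Gaussian $G_{\nu-1}$, independent of $\cU_{\nu-1}$,
with
\[
 \E\Bigl|A-U_{\nu-1}-\sqrt{p_{\nu-1}+\sigma_\nu^2}\;G_{\nu-1}\Bigr|^2=o(N).
\]
Take the inner product with $X$. Property (i) gives
$\E\ip X{U_\nu-U_{\nu-1}}=NP_\nu+o(N)$, and hence
\[
 \frac{\E\ip X{G_{\nu-1}}}N=\frac{P_\nu}{\sqrt{p_{\nu-1}+\sigma_\nu^2}}
 +e^{-R_\nu}\,\frac{\E\ip X{G_\nu}}N+o(1).
\]
After $K$ such steps, $w(X)\ge\E\ip X{G_0}/N=\sum_\nu P_\nu b_\nu+o(1)$.
\end{proof}

\begin{corollary}\label{cor:sharp}
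{\rm(a)} Let $X$ be any code and let $\epsilon>0$. There is a realization $X'$ of
a hierarchical random code, possibly of greater block length, with the following
properties. Its power and rate are within $\epsilon$ of those of $X$, its curve
$i$ is uniformly within $\epsilon$ of that of $X$, and
\[
 D(X')\le e^{-2R}+P\Var B+\epsilon\le D(X)+\epsilon ,
\]
where $R$, $P$ and $B$ refer to $X$.

{\rm(b)} Consider codes with $N\to\infty$ whose powers and rates have positive
finite limits. They satisfy $D(X)-e^{-2R}\to0$ if and only if they have one step.
\end{corollary}

\begin{proof}
(a) By \eqref{eq:immse},
\[
 i(\sigma)=\int_\sigma^\infty\frac{v(\tau)}{\tau\,(v(\tau)+\tau^2)}\,d\tau ,\qquad i(0)=R.
\]
Approximate $v$ pointwise by nondecreasing step functions that vanish near $0$,
are at most $v$ on $(0,1]$, and equal $P$ near $\infty$. By dominated convergence,
the corresponding curves converge to $i$ uniformly on $[0,\infty)$. Their
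integrals $\int(1-e^{-i})\,d\sigma$ converge as well. Each step function is
realized by proposition~\ref{prop:ensemble}, and theorem~\ref{thm:exact} gives the
distortion of that realization.

(b) Sufficiency is theorem~\ref{thm:exact} with $K=1$. Conversely, suppose that
$D(X)-e^{-2R}\to0$, and denote the limiting power and rate by $p_0$ and $R_*$.
Theorem~\ref{thm:main} gives $\Var B\to0$. By lemma~\ref{lem:sum}, $B$ tends in
probability to $b_*=\sqrt{(1-e^{-2R_*})/p_0}$.

We have $e^{-R}/\sigma\le b\le1/\sigma$, and \eqref{eq:db} gives
\[
 \frac\sigma{P+\sigma^2}\le-\frac{d\ln b}{d\sigma}\le\frac1\sigma .
\]
So the measures $dv/P$ are tight in $(0,\infty)$, and every subsequential limit
is a point mass at some $\sigma_1$. Along that subsequence, integrating
\eqref{eq:immse} gives $b(\sigma_1)\to(p_0+\sigma_1^2)^{-1/2}$. This limit must
equal $b_*$. Hence $\sigma_1$ is unique and
$R_*=\frac12\ln(1+p_0/\sigma_1^2)$, as required.
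\end{proof}

\subsection{Discussion}

The loss caused by several transitions has a simple explanation. The rate and the
power fix the second moment of $B$, while the correlation with the source is
limited by its first moment. Any spread of $B$ lowers the first moment. This
proves, for all codes on the Gaussian source, the counterpart of the prediction
of~\cite{OTT}, with the steps counted by the Bayesian decoder.

If the transitions form a continuum, \eqref{eq:main} can be strict. Its first form
still gives $w(X)$ within a factor of two, because
\begin{equation}\label{eq:reverse}
 w(X)\ge\frac12\int_0^\infty i(\sigma)\,d\sigma .
\end{equation}
This direction is essentially that of~\cite{Zadik}, and it has a short proof in
the present notation. The law of $Y_\sigma$ solves the continuity equation with
velocity $\E[Z|Y_\sigma]$, whose mean square is $N(1-m/\sigma^2)$. Its speed in
$W_2$ is at most the square root of this number~\cite{AGS}. By the
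Cauchy--Schwarz inequality,
\[
 \Omega'(\sigma)\le N\sqrt{1-m/\sigma^2}\le N-\frac{Nm}{2\sigma^2}.
\]
The coupling $G=Z$ gives $\Omega(\sigma)\ge N\sigma$. Therefore
$w(X)\ge\frac12\int_0^\infty m\,\sigma^{-2}d\sigma$, which is \eqref{eq:reverse}
after an integration by parts. Maximizing over $X$ shows that \eqref{eq:mm} also
loses at most a factor of two.

\section{Channel coding}
\label{sec:channel}

\subsection{General framework}

Let $X$ be uniform on a codebook and be sent through the Gaussian channel with
noise level $\sigma$. Write $P_{\rm E}$ for the average error probability of
maximum likelihood decoding, and put $P_{\rm C}=1-P_{\rm E}$. For a power $p$ and
a threshold $\theta>\sigma$, define
\begin{equation}\label{eq:sp}
 E_{\rm sp}(p,\theta)=\min_{\alpha\ge0,\ \tau\ge\alpha\theta}
 \Bigl\{\frac{(1-\alpha)^2p}{2\sigma^2}
 +\frac12\Bigl(\frac{\tau^2}{\sigma^2}-1-\ln\frac{\tau^2}{\sigma^2}\Bigr)\Bigr\}.
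\end{equation}
This is the sphere-packing exponent~\cite{Shannon} at power $p$ and rate
$\frac12\ln(1+p/\theta^2)$, written in terms of a test channel with gain $\alpha$
and noise level $\tau$.

\subsection{Analysis and result}

The first result concerns noise levels at which decoding fails. It is the
zero-temperature case of theorem~\ref{thm:replica}.

\begin{theorem}\label{thm:correct}
For every transitive codebook and every $\sigma>0$,
\[
 P_{\rm C}\le\exp\Bigl(-\frac1\sigma\int_0^\sigma H(X|Y_\tau)\,d\tau\Bigr).
\]
\end{theorem}

\begin{proof}
Put $s=1/\sigma$. All codewords have the same norm. Integrating the largest
likelihood over the channel output gives
\[
 \ln P_{\rm C}=-H(X)-\frac{s^2}2\E|X|^2+\ln\E\exp\Bigl(s\max_{x\in\cC}\ip xG\Bigr).
\]
The last expectation is at most $\E\,\Xi^{s/\beta}$. Apply \eqref{eq:replica} with
$X$ uniform and let $\beta\to\infty$. This gives
$\ln P_{\rm C}\le-H(X)+s\int_0^\sigma I(\tau)\,d\tau$, which is the claim.
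\end{proof}

The second result concerns noise levels below all the transitions. It needs no
symmetry.

\begin{theorem}\label{thm:error}
For every sequence of uniformly distributed codes with $K$ steps, and every
$\sigma<\sigma_K$,
\[
 \limsup_{N\to\infty}\Bigl(-\frac1N\ln P_{\rm E}\Bigr)\le E_{\rm sp}(P_K,\sigma_K).
\]
If $K\ge2$, this is strictly smaller than the sphere-packing exponent at the
limiting power and rate of the codes.
\end{theorem}

\begin{proof}
Assume $\E X=0$. Take $U=U_{K-1}$ and $\cU=\cU_{K-1}$ from
proposition~\ref{prop:centres}. By (iii),
$|X-U+\sigma_KZ|^2/N\to P_K+\sigma_K^2$ in probability. The cross term
$\ip{X-U}Z/N$ has mean zero and variance $O(1/N)$. Hence
\begin{equation}\label{eq:radius}
 |X-U|^2/N\to P_K\quad\text{in probability}.
\end{equation}

Fix $\alpha\ge0$ and $\tau>\alpha\sigma_K$. Consider the test output
\[
 \widetilde Y=U+\alpha(X-U)+\tau Z ,
\]
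which contracts the last cluster towards its centre. Property (ii) gives
$H(X|\cU)\ge NR_K-o(N)$. Property (i) and the maximum entropy bound give
\[
 I(X;\widetilde Y|\,\cU)\le\frac N2\ln\Bigl(1+\frac{\alpha^2P_K}{\tau^2}\Bigr)+o(N).
\]
Since $\alpha/\tau<1/\sigma_K$, it follows that
$H(X|\widetilde Y)\ge H(X|\widetilde Y,\cU)\ge\eta N$ for some $\eta>0$ and all
large $N$. By Fano's inequality, the decoder errs on $\widetilde Y$ with
probability bounded away from zero.

The log-likelihood ratio of $(X,U,\widetilde Y)$ against $(X,U,Y_\sigma)$,
evaluated at the former, is
\[
 N\ln\frac\sigma\tau-\frac{|Z|^2}2+\frac{|\tau Z-(1-\alpha)(X-U)|^2}{2\sigma^2}.
\]
By \eqref{eq:radius}, this quantity divided by $N$ converges in probability to the
expression in braces in \eqref{eq:sp}, with $p=P_K$. Call that value $d$. A change
of measure gives $P_{\rm E}\ge e^{-N(d+o(1))}$. Optimizing over $\alpha$ and
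$\tau$ proves the bound.

Now let $K\ge2$, and define $\theta$ by
$\sum_\nu R_\nu=\frac12\ln(1+p_0/\theta^2)$. Replacing every $\sigma_\nu$ by
$\sigma_K$ in \eqref{eq:Rnu} strictly increases $\sum_\nu R_\nu$, so
$\sigma_K<\theta$. A minimizer for $E_{\rm sp}(p_0,\theta)$ has $\alpha\ne1$,
because at $(\alpha,\tau)=(1,\theta)$ the objective decreases when both variables
are reduced in proportion. This minimizer is feasible for
$E_{\rm sp}(P_K,\sigma_K)$. Since $P_K<p_0$, it gives a strictly smaller value
there.
\end{proof}

\subsection{Discussion}

Theorem~\ref{thm:correct} is an exponential strong converse at the threshold of
the individual code, which may lie below the Shannon threshold. For $M$
orthonormal codewords it gives the exponent $\frac12(\sqrt{2\ln M}-1/\sigma)^2$
when $1/\sigma<\sqrt{2\ln M}$. This is the value for the REM.

For the two-level binary ensemble, it was observed numerically in~\cite{OTT} that
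errors in the last level dominate the upper bound on the error probability.
Theorem~\ref{thm:error} shows that, on the Gaussian channel, this limitation does
not come from the ensemble or from the bounding method. Every sequence of codes
with $K$ steps contains clusters of power $P_K$ and rate $R_K$, and no decoder can
avoid the errors made inside them.

\section{Conclusion}
\label{sec:conclusion}

We have shown that formulae of GREM type have a meaning for arbitrary codes on the
Gaussian source and channel. Evaluated on the information curve of a code, they
bound its distortion at every block length, and they bound its generating
function for replica numbers between zero and one. For codes with finitely many
transitions, the distortion bound is asymptotically exact. The excess over
Shannon's bound is then the power times the variance of the inverse freezing
temperature.

Two questions remain open. The first is the binary analogue of
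theorem~\ref{thm:main}. Its natural form is $\frac12-D\le\int_0^\infty i(T)\,dT$.
Here $D$ is the Hamming distortion for the symmetric source, and $i(T)$ is the
information per symbol across the binary symmetric channel with crossover
probability $1/(1+e^{1/T})$. Our proof relies on quadratic optimal transport and
does not give this inequality. The second is the best constant in
\eqref{eq:reverse}. Fine discretizations of a Gaussian vector show that it is at
most $2/\pi$.

\appendix

\section{Cluster centres}
\label{app:centres}

We prove proposition~\ref{prop:centres}. All three statements are trivial for
$\nu=K$. For $\nu=0$, statements (i) and (ii) follow from the definition of $K$
steps and \eqref{eq:curve}. In this appendix $m$ is regarded as a function of
$t=\sigma^{-2}$.

\paragraph{Construction.}
Fix $1\le\nu<K$ and write $p=p_\nu$. On the interval
$J=(\sigma_\nu^{-2},\sigma_{\nu+1}^{-2})$ we have $m(t)\to p/(1+pt)$. Realize the
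channels of all noise levels together as $y_t=tX+\xi_t$, where $\xi$ is a Brownian
motion independent of $X$. Then $y_t$ is a sufficient statistic for $X$ given the
past of the process. Put
\[
 \hat x_t=\E[X|y_t],\qquad c_t=(1+pt)\,\hat x_t-p\,y_t .
\]
If $X$ were Gaussian with variance $p$ around a known centre, $c_t$ would be that
centre.

The process $\hat x$ is a martingale in the filtration of $y$, and
$\E[y_{t'}|y_t]=y_t+(t'-t)\hat x_t$ for $t<t'$. Hence $c$ is a martingale too. We
have
\[
 \E|\hat x_t|^2=\E\ip X{\hat x_t}=N(P-m),\qquad
 \E\ip{\hat x_t}{y_t}=\E\ip X{y_t}=NtP,
\]
and $\E|y_t|^2=N(t^2P+t)$. Therefore
\begin{equation}\label{eq:cmoments}
 \frac{\E|c_t|^2}N=P-(1+pt)^2m+p^2t,\qquad
 \frac{\E\ip X{c_t}}N=P-(1+pt)\,m .
\end{equation}
For $t\in J$, both expressions tend to $p_0-p$. Fix $t_1<t_2$ in $J$. The
martingale property gives
\[
 \E|c_{t_2}-c_{t_1}|^2=\E|c_{t_2}|^2-\E|c_{t_1}|^2=o(N).
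\]

This forces $c_{t_2}$ to be nearly a function of $X$ alone. Given $X$, the vectors
$c_{t_1}$ and $c_{t_2}$ are functions of Gaussian vectors with correlation
$r=\sqrt{t_1/t_2}<1$. By the Hermite expansion, the covariance of two such
functions is at most $r$ times the product of their standard deviations. It
follows that
\[
 (1-r^2)\,\E\bigl|c_{t_2}-\E[c_{t_2}|X]\bigr|^2\le\E|c_{t_2}-c_{t_1}|^2=o(N).
\]
Let $\tilde c$ be computed like $c_{t_2}$, from the same $X$ and a fresh Brownian
motion. Then $\delta_N=\E|\tilde c-c_{t_2}|^2/N\to0$. Choose positive
$\epsilon_N\to0$ with $\delta_N/\epsilon_N^2\to0$, and set
\[
 U_\nu=\tilde c+\epsilon_NZ_\nu ,
\]
where $Z_\nu$ is a fresh standard Gaussian vector. The auxiliary randomness is
independent for different $\nu$. Statement (i) now follows from
\eqref{eq:cmoments}.

\paragraph{Proof of (ii).}
By the maximum entropy bound,
\[
 I(X;U_\nu|\,y_{t_2})\le h(U_\nu-c_{t_2})-h(\epsilon_NZ_\nu)
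 \le\frac N2\ln\Bigl(1+\frac{\delta_N}{\epsilon_N^2}\Bigr)=o(N).
\]
The quantity $I(X;U_\nu|\,y_t)=I(X;U_\nu)-I(y_t;U_\nu)$ is nonincreasing in $t$.
The centres $U_j$ with $j<\nu$ satisfy the same estimate at earlier times. Since
the centres are conditionally independent given $X$,
\[
 I(X;\cU_\nu|\,y_t)\le\sum_{j=1}^\nu I(X;U_j|\,y_t)=o(N)
 \qquad\text{uniformly in }t\ge t_2 .
\]

Let $m_\nu(t)$ be the estimation error per coordinate when $\cU_\nu$ is also
known. The difference
\[
 I(X;y_t)-I(X;y_t|\,\cU_\nu)=I(X;\cU_\nu)-I(X;\cU_\nu|\,y_t)
\]
varies by $o(N)$ on $[t_2,\infty)$. By \eqref{eq:immse}, its derivative is
$N(m-m_\nu)/2\ge0$. Thus $m-m_\nu\to0$ in $L^1(t_2,\infty)$. Since $m_\nu$ is
monotone, we obtain
\[
 m_\nu(t)\to\frac p{1+pt}\qquad\text{for }t_2<t<\sigma_{\nu+1}^{-2}.
\]

By the conditional form of \eqref{eq:immse}, $1/m_\nu-t$ is nondecreasing. So
$\liminf m_\nu(t)\ge p/(1+pt)$ for \emph{every} $t<\sigma_{\nu+1}^{-2}$.
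Integrating from $0$ to $\sigma^{-2}$ and using Fatou's lemma gives the lower
bound in (ii). The upper bound follows from (i) and the maximum entropy bound.

\paragraph{Proof of (iii).}
Let $0\le\nu<K$. Compare the law of $Y_\sigma$ given $\cU_\nu$ with the Gaussian
law of mean $U_\nu$ and covariance $(p_\nu+\sigma^2)\mathrm{Id}$. Their mean
relative entropy is
\[
 \frac N2\ln\Bigl(1+\frac{p_\nu}{\sigma^2}\Bigr)-I(X;Y_\sigma|\,\cU_\nu)
 +\frac{\E|X-U_\nu|^2-Np_\nu}{2(p_\nu+\sigma^2)} ,
\]
which is $o(N)$ by (i) and (ii). Talagrand's inequality~\cite{Talagrand96} states
that $W_2^2\le2q\,D_{\rm KL}$ when the reference law is Gaussian with covariance
$q\,\mathrm{Id}$. Applying it conditionally on $\cU_\nu$ gives (iii). \qed

\section{Information curve of the hierarchical ensemble}
\label{app:ensemble}

We prove proposition~\ref{prop:ensemble}. Put
\[
 \ell_\nu(\sigma)=R_1+\dots+R_\nu+\tfrac12\ln(1+p_\nu/\sigma^2).
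\]
By \eqref{eq:Rnu}, $\ell_\nu<\ell_{\nu-1}$ exactly when $\sigma<\sigma_\nu$. So
the right side of \eqref{eq:curve} is $\min_\nu\ell_\nu$.

Let $S_\nu$ be the sum of the first $\nu$ edge vectors on the chosen path. The law
of large numbers gives $|X-S_\nu|^2/N\to p_\nu$ in $L^1$. The average of this
quantity over the leaves therefore converges in probability over the ensemble.
The mean of the codebook has expected squared norm at most $Np_0e^{-NR_1}$, so
$P\to p_0$ in probability. The codewords are almost surely distinct, so
$R\to\sum_\nu R_\nu$.

Reveal the node of level $\nu$ and use the maximum entropy bound. This gives
$i(\sigma)\le\ell_\nu(\sigma)+o(1)$ in probability, for each $\nu$.

For the lower bound, let $q_\nu$ be the Gaussian density with mean $S_\nu$ and
covariance $(p_\nu+\sigma^2)\mathrm{Id}$. Condition on the chosen path, its edge
vectors and $Y_\sigma$. The codewords that share exactly $\nu$ edges with this
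path form at most a fraction $e^{-N(R_1+\dots+R_\nu)}$ of the codebook. Each has
conditional mean likelihood $q_\nu(Y_\sigma)$. By Jensen's inequality,
\[
 \E\,I(\sigma)\ge-\E\ln\sum_{\nu=0}^Ke^{-N(R_1+\dots+R_\nu)}\,
 \frac{q_\nu(Y_\sigma)}{q_K(Y_\sigma)} .
\]
Now $N^{-1}\ln[q_K(Y_\sigma)/q_\nu(Y_\sigma)]\to\frac12\ln(1+p_\nu/\sigma^2)$ in
$L^1$. Hence $\liminf\E\,i(\sigma)\ge\min_\nu\ell_\nu(\sigma)$.

Since $i\le R$ is bounded, the two estimates give
$i(\sigma)\to\min_\nu\ell_\nu(\sigma)$ in probability. Choose realizations for
which the power converges and $i(\sigma)$ converges at every rational $\sigma$.
Monotonicity extends the convergence to all $\sigma$, and concavity in $t$ gives
the convergence of $v$. \qed

\end{document}
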